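# Order-Optimal Mechanisms for Metric-Private Objective Functions in Cloud-based Convex Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study $N$ agents with private convex Lipschitz objectives, compact convex state sets, and $M$ public, separable, strictly feasible convex constraints. A trusted cloud receives the objectives, and its broadcasts must be $\varepsilon$-differentially private in the metric sense. For one linear constraint and linear objectives, Wang, Hale, Egerstedt and Dullerud bounded the variance of the multiplier at time $T$ by $O(T^{2c_2}/\varepsilon^2)$, where $t^{-c_2}$ is the decay rate of the regularization. We show that their mechanism is not private in general. We then give a private mechanism, tuned to $T$, whose mean squared error about the regularized multiplier is $O(MT^{c_2}/\varepsilon)$. For large $T$ this is worst-case optimal up to an absolute constant. An untuned version has an instance-dependent error bounded for all time. Finally, we determine the trade-off between cost and feasibility. For unit diameters and expected excess cost $\eta$, the least worst-case root-mean-square constraint violation is $\Theta(N\min\{1,M/(\varepsilon\eta)\})$ when $N\ge2$ and $\eta\le NM/(1024\varepsilon)$, and it is zero when $\eta\ge NM/\varepsilon$. The mechanisms use exact sampling, and we make no claim about running time.**

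## I. Introduction

Agents that share a limited resource are often coordinated by prices. A server broadcasts a multiplier for each constraint, and every agent responds according to its own objective. Since the multipliers depend on the objectives, they can expose what the agents value.

Wang, Hale, Egerstedt and Dullerud [1] asked how to protect the objectives in such a cloud-based system. They use *metric* differential privacy (see also [2]), in which the permitted privacy loss is proportional to the distance between two objectives. For linear objectives and one linear constraint with Lipschitz constant $l$, they add completely correlated noise to a primal-dual iteration with regularization $\alpha_t=\alpha_1t^{-c_2}$. Their main results assert that this is private [1, Thm. 4] and that, under a step-size condition, the variance of the multiplier at a large time $T$ obeys [1, Thm. 8]
$$\Lambda_D\le \frac{2l\,T^{2c_2}}{\alpha_1^2\varepsilon^2}.\tag{1}$$

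Other work follows two main routes. One perturbs the objectives before solving [3], [4], [5], which leaves public constraints intact. The other broadcasts private prices and tolerates some violation. Hsu, Huang, Roth and Wu [6] obtained errors nearly independent of $N$ in this way, and sharper bounds appear in [7], [8]. Cummings et al. [9] obtained pure privacy from short broadcasts of regularized prices. The guarantees in [6]–[9] are non-metric: they do not tighten as two objectives approach each other. Metric privacy has recently been studied for matching with Euclidean costs [10]. We know of no earlier matching upper and lower bounds for the problem of [1].

In this work, we obtain such bounds for convex Lipschitz objectives and $M$ separable convex constraints satisfying Slater's condition. Let $R$ bound the diameter of each agent's state set, and let $G$ bound the diameter of its possible contributions to the constraints.

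- We replace (1) by $2MR\,T^{c_2}/(\alpha_1\varepsilon)$, which halves the exponents of both $T$ and $1/\varepsilon$. The new bound controls bias as well as variance. For large $T$ it is worst-case optimal within a factor of $1024$ (Theorem 7).
- Without knowing $T$, we obtain an instance-dependent bound that holds for all time. For affine constraints that are active and nondegenerate, it is locally optimal up to a factor depending only on $M$, under a stronger privacy metric (Theorem 8).
- For excess cost $\eta\ge15MR/\varepsilon$, we make the states feasible in expectation, with root-mean-square violation at most $24NMRG/(\varepsilon\eta)$ (Theorem 9). For $N\ge2$ and $\eta\le NMR/(1024\varepsilon)$, this is worst-case optimal up to an absolute constant (Theorem 10).

The last result shows that, with the other parameters fixed, cost or violation must reach order $\sqrt N$ in the worst case. Thus the rates of [6]–[8] are unattainable under the privacy definition of [1].

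We require more of the cloud than [1] does. It receives the objectives, rather than only the states, and samples exactly from distributions that depend on them. For linear objectives this needs little additional trust, since the cloud of [1] can read an objective from any update whose projection is inactive.

We build on the exponential mechanism [11], its analysis for convex losses [12], objective perturbation [13], Gaussian smoothing [14], and regularized prices [9]. The main new step is to sample from an averaged Moreau envelope of the dual function and then take one perturbed proximal step. This controls the dual gradient without logarithmic losses.

Sections II and III describe the problem and the privacy model. Section IV constructs the mechanisms, and Section V proves the upper and lower bounds. Section VI compares the bounds numerically, and Section VII concludes.

## II. Problem Formulation

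### A. Notations

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_1$ for the $\ell_1$ norm, and $\|\cdot\|_*$ for the nuclear norm. Vector inequalities and the positive and negative parts $y_+,y_-$ are coordinatewise. The map $\operatorname{clip}$ is the projection onto $[-1,1]^M$. For a function $h$, $\operatorname{Lip}(h)$ is its Lipschitz constant and $\operatorname{osc}(h)=\sup h-\inf h$.

### B. Distributed Optimization

Agent $i\in[N]$ has a state $x_i$ in a nonempty compact convex set $\mathcal X_i\subset\mathbb R^{n_i}$. With $\mathcal X=\prod_i\mathcal X_i$, the problem is
$$f^*=\min_{x\in\mathcal X}\Big\{f(x)=\sum_if_i(x_i)\ :\ g(x)=\sum_ig_i(x_i)\le0\Big\}.$$

*Assumption 1:* Each $g_i:\mathcal X_i\to\mathbb R^M$ is continuous with convex components, and $g(\bar x)<0$ for some $\bar x\in\mathcal X$. There are $R,G>0$ with $\operatorname{diam}\mathcal X_i\le R$ and $\operatorname{diam}g_i(\mathcal X_i)\le G$ for all $i$.

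For $\alpha\ge0$ and $\mu\in\mathbb R^M_{\ge0}$, set
$$L_\alpha(x,\mu)=f(x)+\mu^{\mathrm T}g(x)+\tfrac\alpha2\|x\|^2-\tfrac\alpha2\|\mu\|^2,\qquad q_\alpha(\mu)=\min_{x\in\mathcal X}L_\alpha(x,\mu).$$
We write $q=q_0$. For convex $f$, strong duality gives $\max q=f^*$. Moreover, $q(\mu)\le f(\bar x)+\mu^{\mathrm T}g(\bar x)$, so $-q$ grows at least linearly.

For $\alpha>0$, $L_\alpha$ has a unique saddle point $(x_\alpha,\mu_\alpha)$. The algorithm of [1] takes projected descent-ascent steps of size $\gamma_t$ on $L_{\alpha_t}$. Hence $(x_{\alpha_T},\mu_{\alpha_T})$ is the fixed point of its $T$th noiseless update.

## III. Differential Privacy

### A. Technical Assumptions

*Assumption 2:* The sets $\mathcal X_i$ and functions $g_i$ are public. The private data $D=(f_1,\dots,f_N)$ consist of convex Lipschitz functions. No bound on their Lipschitz constants is assumed.

Assumptions 1 and 2 hold throughout. A *mechanism* maps $D$ to a random public transcript, which may be infinite. The final state $\hat x_i\in\mathcal X_i$ of agent $i$ is a function of $f_i$ and the transcript. This includes the interactive algorithm of [1].

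### B. Differential Privacy with Metric

We use the distances
$$d(D,D')=\sum_i\operatorname{Lip}(f_i-f_i'),\qquad d_0(D,D')=\frac1R\sum_i\operatorname{osc}(f_i-f_i')\le d(D,D').$$

*Definition 1:* A mechanism is *$\varepsilon$-private* if, for all $D,D'$ and all measurable sets $\mathcal O$ of transcripts,
$$\mathbb P_D[\mathcal O]\le e^{\varepsilon d(D,D')}\,\mathbb P_{D'}[\mathcal O].$$
It is *strongly $\varepsilon$-private* if this holds with $d_0$ in place of $d$.

For linear objectives $f_i=a_i^{\mathrm T}x_i$, we have $\operatorname{Lip}(f_i-f_i')\le\|a_i-a_i'\|$. Thus Definition 1 implies the $\varepsilon$-differential privacy of [1, Def. 2]. The lower bounds in Theorems 7 and 10 use only linear objectives and the distances $\|a_i-a_i'\|$, so they also apply to that definition.

### C. Completely Correlated Noise

Mechanism 2 of [1] adds $v(t)=C_tw$ to the multiplier after projection. Here $w$ is one Laplace variable, and the $C_t$ are public constants with $C_1=0$ and $C_2>0$. The following example shows that [1, Thm. 4] is false as stated.

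*Proposition 1:* Let $N=1$, $\mathcal X=[-1,1]$, $g(x)=x$, $f(x)=ax$, and $x(0)=\mu(0)=0$. If $\alpha_t\gamma_t<1$ for $t=2,3$, this mechanism is not private for any finite privacy parameter once $T\ge3$.

*Proof:* The updates are
$$\mu(t)=[(1-\alpha_t\gamma_t)\mu(t-1)+\gamma_tx(t-1)]_++C_tw,$$
$$x(t)=\operatorname{clip}[(1-\alpha_t\gamma_t)x(t-1)-\gamma_t(a+\mu(t-1))].$$
For $a\ge0$ they give $\mu(1)=0$ and $\mu(2)=C_2w$. Also, $x(2)=0$ if $a=0$, and $x(2)<0$ if $a>0$. The event
$$\mu(2)>0,\qquad \mu(3)=(1-\alpha_3\gamma_3+C_3/C_2)\,\mu(2)$$
therefore has probability $1/2$ when $a=0$, and probability $0$ when $a>0$. ∎

### D. Influence of Noise on Performance

The loss $\Lambda_D$ of [1] is the variance of the difference between the private and noiseless multipliers. The latter is deterministic, so $\Lambda_D$ is the variance of the private multiplier. A constant broadcast makes it zero. We therefore use a stronger measure.

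*Definition 2:* The loss at time $T$ is
$$\mathcal L_D(T)=\mathbb E\|\mu(T)-\mu_{\alpha_T}\|^2\ge\Lambda_D.$$
The *excess cost* is $\mathbb Ef(\hat x)-f^*$, and the *violation* is $(\mathbb E\|g(\hat x)_+\|^2)^{1/2}$.

## IV. Differentially Private Mechanisms

### A. Randomizing the Multiplier

We first record standard properties of Gibbs distributions (see [11], [12], [15]).

*Lemma 2:* Let $F:\mathbb R^m\to(-\infty,\infty]$ be closed and convex, with a nonempty bounded set of minimizers and a domain with nonempty interior. For $\beta>0$, let $z$ have density proportional to $e^{-\beta F}$, and put $U=\beta(F(z)-\min F)$. Then
$$\mathbb EU\le m,\qquad \mathbb E\max\{1,U/m\}^2\le20.$$
If $F'$ is another such function with the same domain, and $\operatorname{osc}(F-F')\le\delta$ there, the two densities agree within a factor $e^{\beta\delta}$.

*Proof:* Translate so that $\min F=F(0)=0$. The integral $Z(\beta)=\int e^{-\beta F}$ is finite because $F$ grows at least linearly. By convexity,
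$$\beta^mZ(\beta)=\int e^{-\beta F(u/\beta)}\,du$$
is nondecreasing in $\beta$. Its logarithmic derivative gives $\mathbb EU\le m$.

Monotonicity also gives $\mathbb Ee^{U/2}=Z(\beta/2)/Z(\beta)\le2^m$. Hence $\mathbb P[U/m>2+2t]\le e^{-t}$ for $t\ge0$, and the second moment in question is at most $\int_0^\infty(2+2t)^2e^{-t}dt=20$.

Finally, if $c\le F-F'\le c+\delta$, the ratio of the densities is at most $e^{-\beta c}e^{\beta(c+\delta)}$. The reverse bound is symmetric. ∎

*Mechanism 1:* Given $\alpha\ge0$, draw $\hat\mu\in\mathbb R^M_{\ge0}$ with density proportional to $\exp(\varepsilon q_\alpha(\mu)/R)$. Broadcast $\mu(t)=\hat\mu$ for all $t$. Agent $i$ minimizes $f_i+\hat\mu^{\mathrm T}g_i+\frac\alpha2\|\cdot\|^2$ over $\mathcal X_i$.

*Theorem 3:* Mechanism 1 is strongly $\varepsilon$-private.

*Proof:* For every $\mu$, the difference $q_\alpha(\mu)-q'_\alpha(\mu)$ lies between $\inf(f-f')$ and $\sup(f-f')$. Thus $\operatorname{osc}(q_\alpha-q_\alpha')\le R\,d_0(D,D')$, and Lemma 2 applies. ∎

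### B. Randomizing a Proximal Step

An accurate multiplier need not produce feasible states, because the response of a linear program can jump. We now smooth the responses and control the dual gradient.

Rescale $x$ and $g$ so that $R=G=1$. This replaces $\varepsilon$ by $\varepsilon/R$. Given a target excess cost $\eta>0$, put
$$\beta=\frac{\varepsilon}{3R},\qquad\rho=\frac\eta{4N},\qquad\sigma=\frac\rho{\sqrt M},\qquad\lambda=\frac M{\beta\rho^2},\tag{2}$$
where $\varepsilon$ and $R$ have their original values.

Let $\mathcal Z_i=\operatorname{conv}\{(x,g_i(x)):x\in\mathcal X_i\}$, and fix a public point $z_i^0\in\mathcal Z_i$. This set is compact with diameter at most $\sqrt2$. Every $(x,y)\in\mathcal Z_i$ satisfies $x\in\mathcal X_i$ and $g_i(x)\le y$. For all $\mu\in\mathbb R^M$, define
$$h_i(\mu)=\max_{(x,y)\in\mathcal Z_i}\Big\{-f_i(x)-\mu^{\mathrm T}y-\tfrac\rho2\|(x,y)-z_i^0\|^2\Big\},\tag{3}$$
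and denote the unique maximizer by $(x_i(\mu),y_i(\mu))$.

By strong concavity, $h_i$ is convex and $\nabla h_i=-y_i$ is $1/\rho$-Lipschitz. Put $h=\sum_ih_i$ and $y=\sum_iy_i$. With $\xi\sim\mathcal N(0,I_M)$, define the smooth function $\bar h(\mu)=\mathbb Eh(\mu+\sigma\xi)$. Jensen's inequality and (3) give
$$\bar h(\mu)\ge h(\mu)\ge-q(\mu)-N\rho\qquad(\mu\ge0).\tag{4}$$
Let
$$F(\mu)=\bar h(\mu)-\beta^{-1}\sum_{j}\log\mu_j$$
on the open orthant, and $F=\infty$ elsewhere. By (4), $F$ grows at least linearly.

Let $\Phi$ be its Moreau envelope,
$$\Phi(w)=\min_\mu\{F(\mu)+\tfrac\lambda2\|\mu-w\|^2\},$$
and let $P(w)$ be the minimizer. We use the following standard facts [16]. The function $\Phi$ is convex and has the same minimizers as $F$. Its gradient is $\lambda$-Lipschitz and satisfies
$$\nabla\Phi(w)=\lambda(w-P(w))=\nabla F(P(w)).\tag{5}$$
In particular, $P$ is a diffeomorphism onto the open orthant, with inverse $\mu\mapsto\mu+\nabla F(\mu)/\lambda$.

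Let $v\in\mathbb R^M$ have density $\pi(v)\propto e^{-M\|v\|/\rho}$. Then $\mathbb Ev=0$ and $\mathbb E\|v\|^2=(1+1/M)\rho^2$, so $\lambda\mathbb E\|v\|^2\le2M/\beta$. The function $\Psi(w)=\mathbb E\Phi(w+v)$ therefore satisfies
$$\Phi\le\Psi\le\Phi+M/\beta.\tag{6}$$

*Mechanism 2:* Draw $w\in\mathbb R^M$ with density proportional to $e^{-\beta\Psi(w)}$, and independently draw $v\sim\pi$. Broadcast $\mu(t)=\hat\mu=P(w+v)$ for all $t$. Agent $i$ computes
$$\hat x_i=\mathbb E_\xi\,x_i(\hat\mu+\sigma\xi).$$

*Lemma 4:* Let $\delta=d(D,D')$ in the rescaled units. On the open orthant,
$$\operatorname{osc}(F-F')\le\delta,\qquad\|\nabla F-\nabla F'\|\le\frac\delta\rho,\qquad\|\nabla^2F-\nabla^2F'\|_*\le\frac{M\delta}{\rho^2}.$$

*Proof:* The logarithmic terms cancel. The first bound follows as in Theorem 3, since averaging does not increase oscillation.

Let $z=(x,y)$ and $z'=(x',y')$ maximize (3) for $f_i$ and $f_i'$. Adding the two strong concavity inequalities gives
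$$\rho\|z-z'\|^2\le(f_i-f_i')(x')-(f_i-f_i')(x)\le\operatorname{Lip}(f_i-f_i')\|z-z'\|.$$
Hence $\|\nabla h-\nabla h'\|\le\delta/\rho$ everywhere, which proves the second bound.

Gaussian integration by parts gives
$$\nabla^2\bar h(\mu)=\sigma^{-1}\mathbb E[\nabla h(\mu+\sigma\xi)\,\xi^{\mathrm T}].$$
Since $\|ab^{\mathrm T}\|_*=\|a\|\|b\|$, the Hessians differ in nuclear norm by at most $\sigma^{-1}(\delta/\rho)\mathbb E\|\xi\|\le M\delta/\rho^2$. ∎

*Theorem 5:* Mechanism 2 is $\varepsilon$-private.

*Proof:* Any constant bounds $c\le F-F'\le c+\delta$ pass to $\Phi-\Phi'$ and then to $\Psi-\Psi'$. By Lemma 2, the two densities of $w$ agree within a factor $e^{\beta\delta}$.

Given $w$, the density of $\hat\mu$ on the open orthant is
$$\pi\big(\mu+\nabla F(\mu)/\lambda-w\big)\,\det\big(I+\nabla^2F(\mu)/\lambda\big).$$
By Lemma 4, the logarithm of the first factor changes by at most $M\delta/(\rho^2\lambda)=\beta\delta$.

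For the second factor, join the two matrices by a segment $A_s$, $s\in[0,1]$. Every $A_s\succeq I$, so
$$\Big|\frac{d}{ds}\log\det A_s\Big|=|\operatorname{tr}(A_s^{-1}\dot A_s)|\le\|\dot A_s\|_*\le\frac{M\delta}{\rho^2\lambda}=\beta\delta.$$
The joint densities of $(w,\hat\mu)$ thus agree within a factor $e^{3\beta\delta}$. In the original units, this factor is $e^{\varepsilon d(D,D')}$. ∎

## V. Trade-off between Privacy and Performance

The worst-case lower bounds rely on the following standard change-of-measure estimate.

*Lemma 6:* Let $u$ be uniform on $\{\pm1\}^M$, and let $W\in[-1,1]^M$ be random. Suppose that the conditional laws of $W$, given any two values of $u$, agree within a factor $e^\kappa$. Then $\mathbb E\,u^{\mathrm T}W\le\sqrt{2\kappa M}$.

*Proof:* Let $W'$ be independent of $u$ and have one of these conditional laws. For $t>0$,
$$e^{t\mathbb Eu^{\mathrm T}W}\le\mathbb Ee^{tu^{\mathrm T}W}\le e^\kappa\,\mathbb Ee^{tu^{\mathrm T}W'}\le e^{\kappa+t^2M/2}.$$
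Take logarithms and optimize over $t$. ∎

### A. Loss of Performance over a Finite Horizon

*Theorem 7:* For every $T\ge1$ and every $D$, Mechanism 1 with $\alpha=\alpha_T$ satisfies
$$\mathcal L_D(T)+\mathbb E\|\hat x-x_{\alpha_T}\|^2\le\frac{2MR\,T^{c_2}}{\alpha_1\varepsilon}.$$
Conversely, suppose $\alpha_T\le M/(8\varepsilon R)$. There are state sets of diameter at most $R$ and linear constraints, depending on $T$, for which every $\varepsilon$-private mechanism has
$$\mathcal L_D(T)\ge\frac{MR\,T^{c_2}}{512\,\alpha_1\varepsilon}$$
for some linear data $D$.

*Proof:* Write $\alpha=\alpha_T$. Strong convexity in $x$ and strong concavity in $\mu$ give
$$q_\alpha(\hat\mu)+\tfrac\alpha2\|\hat x-x_\alpha\|^2\le L_\alpha(x_\alpha,\hat\mu)\le q_\alpha(\mu_\alpha)-\tfrac\alpha2\|\hat\mu-\mu_\alpha\|^2.$$
By Lemma 2, $\mathbb E[q_\alpha(\mu_\alpha)-q_\alpha(\hat\mu)]\le MR/\varepsilon$. This proves the upper bound.

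For the converse, put
$$r=\frac R{2\sqrt M},\qquad b^2=\frac{\alpha M}{8\varepsilon R},\qquad s=\frac{\sqrt M}{8\varepsilon},$$
with $b>0$. Let $\mathcal X_1=[-r,r]^M$ and $g(x)=bx_1$, and let all other state sets be $\{0\}$. For $u\in\{\pm1\}^M$, take $f_1(x_1)=-\frac s2(\mathbf 1+u)^{\mathrm T}x_1$.

The hypothesis on $\alpha$ gives $s\ge r(\alpha+b^2/\alpha)$. The saddle point conditions then hold, coordinate by coordinate, at
$$x_1=\frac r2(\mathbf 1+u),\qquad\mu_\alpha=\frac\nu2(\mathbf 1+u),\qquad\text{where }\nu=\frac{br}\alpha.$$

Any two of these data are at distance at most $s\sqrt M=M/(8\varepsilon)$. Take $u$ uniform and $W=\operatorname{clip}(2\mu(T)/\nu-\mathbf 1)$. Lemma 6 gives $\mathbb E\,u^{\mathrm T}(u-W)\ge M/2$, so $\mathbb E\|u-W\|^2\ge M/4$. Since clipping is nonexpansive,
$$\mathbb E\|\mu(T)-\mu_\alpha\|^2\ge\frac{\nu^2}4\cdot\frac M4=\frac{MR}{512\,\varepsilon\alpha}.$$
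Some value of $u$ attains at least this average. ∎

### B. Loss of Performance over an Infinite Horizon

For a fixed instance, the growth in $T$ can be removed. Define
$$\mathcal S_D(\tau)=\{\mu\ge0:q(\mu)\ge f^*-\tau\},\qquad\omega_D(\tau)=\operatorname{diam}\mathcal S_D(\tau).$$
These sets are compact by Assumption 1. Let $\mathcal B_D$ consist of the data $D'$ that have a unique optimal multiplier and satisfy $d_0(D,D')\le2/\varepsilon$. Comparison with a local modulus of this kind follows Asi and Duchi [17].

*Theorem 8:* Mechanism 1 with $\alpha=0$ satisfies, for every optimal multiplier $\mu^*$ and every $T$,
$$\Lambda_D\le\mathbb E\|\mu(T)-\mu^*\|^2\le20\,\omega_D(MR/\varepsilon)^2.$$
Suppose also that $g$ is affine, $0\in\operatorname{int}g(\mathcal X)$, and $g(x^*)=0$ at some optimum $x^*$ for $D$. Then the worst mean squared error of the multiplier over $\mathcal B_D$ is

- at most $20(M+2)^2\,\omega_D(R/\varepsilon)^2$ for this mechanism;
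- at least $\omega_D(R/\varepsilon)^2/(4e^4)$ for every strongly $\varepsilon$-private mechanism.

*Proof:* By concavity, shrinking $\mathcal S_D(k\tau)$ toward $\mu^*$ by a factor $k\ge1$ maps it into $\mathcal S_D(\tau)$. Therefore $\omega_D(k\tau)\le k\omega_D(\tau)$, and
$$\|\hat\mu-\mu^*\|\le\max\{1,(f^*-q(\hat\mu))/\tau\}\,\omega_D(\tau).$$
Taking $\tau=MR/\varepsilon$ and applying Lemma 2 proves the first claim.

For $D'\in\mathcal B_D$, we have $\operatorname{osc}(q-q')\le2R/\varepsilon$. Hence $\mathcal S_{D'}(MR/\varepsilon)\subseteq\mathcal S_D((M+2)R/\varepsilon)$, which gives the upper bound over $\mathcal B_D$.

For the lower bound, we show that each $\nu\in\mathcal S_D(R/\varepsilon)$ is the optimal multiplier of some $D'\in\mathcal B_D$. Put $f_i'=\max\{f_i,\ell_i\}$, where
$$\ell_i(x)=f_i(x_i^*)+\frac R{N\varepsilon}-\nu^{\mathrm T}(g_i(x)-g_i(x_i^*)).$$
These functions are convex and Lipschitz, and
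$$R\,d_0(D,D')\le\sum_i\max(\ell_i-f_i)=\frac R\varepsilon+f^*-q(\nu)\le\frac{2R}\varepsilon.$$
Near $x^*$, the convex function $f'+\nu^{\mathrm T}g$ is constant. Thus $x^*$ is optimal for $D'$ with multiplier $\nu$. If $\nu'$ is any optimal multiplier for $D'$, then $x^*$ minimizes the affine function $(\nu'-\nu)^{\mathrm T}g$ locally, hence globally, on $\mathcal X$. Since $g(x^*)=0$ is interior to $g(\mathcal X)$, this forces $\nu'=\nu$.

Now choose $\nu_1,\nu_2\in\mathcal S_D(R/\varepsilon)$ at distance $\omega_D(R/\varepsilon)$. The transcript laws of the corresponding data agree within a factor $e^4$. Every $\mu$ satisfies
$$\|\mu-\nu_1\|^2+\|\mu-\nu_2\|^2\ge\omega_D(R/\varepsilon)^2/2.$$
The two mean squared errors therefore sum to at least $e^{-4}\omega_D(R/\varepsilon)^2/2$. ∎

### C. Trade-off between Cost and Feasibility

*Theorem 9:* Let $\eta\ge15MR/\varepsilon$. For every $D$, Mechanism 2 satisfies
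$$\mathbb Eg(\hat x)\le0,\qquad\mathbb E[f(\hat x)-q(\hat\mu)]\le\eta,\qquad\big(\mathbb E\|g(\hat x)_+\|^2\big)^{1/2}\le\frac{24NMRG}{\varepsilon\eta}.$$
In particular, its excess cost is at most $\eta$.

*Proof:* Work in the rescaled units, and put $p=\nabla\Phi(w+v)=\nabla F(\hat\mu)$. Then $\mathbb E[p\mid w]=\nabla\Psi(w)$. The function $\Psi$ grows at least linearly and has a Lipschitz gradient. Integration by parts against $e^{-\beta\Psi}$ therefore gives
$$\mathbb Ep=0,\qquad\mathbb E\,w^{\mathrm T}p=M/\beta.\tag{7}$$

Since $\nabla\Phi$ is $\lambda$-Lipschitz, $\|p\|^2\le2\lambda(\Phi(w+v)-\min\Phi)$. Lemma 2 and (6) yield
$$\mathbb E\Phi(w+v)=\mathbb E\Psi(w)\le\min\Psi+M/\beta\le\min\Phi+2M/\beta.$$
Consequently,
$$\mathbb E\|p\|^2\le\frac{4\lambda M}\beta=\Big(\frac{2M}{\beta\rho}\Big)^2.\tag{8}$$
By (5), $\hat\mu=w+v-p/\lambda$. Using (7) and $v^{\mathrm T}p-\|p\|^2/\lambda\le\lambda\|v\|^2/4$, we obtain
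$$\mathbb E\,\hat\mu^{\mathrm T}p\le\frac M\beta+\frac\lambda4\mathbb E\|v\|^2\le\frac{3M}{2\beta}.\tag{9}$$

*Feasibility.* Put $\hat y=\mathbb E_\xi\,y(\hat\mu+\sigma\xi)=-\nabla\bar h(\hat\mu)$. Convexity of the sets $\mathcal Z_i$ gives $g(\hat x)\le\hat y$, and the definition of $F$ gives
$$\hat y_j=-p_j-\frac1{\beta\hat\mu_j}\le-p_j.\tag{10}$$
Hence $\mathbb Eg(\hat x)\le0$ by (7). By (8) and (2), the violation in the original units is at most $2MG/(\beta\rho)=24NMRG/(\varepsilon\eta)$.

*Cost.* By (3), $f(x(\mu))\le-h(\mu)-\mu^{\mathrm T}y(\mu)$ for all $\mu\in\mathbb R^M$. Average this at $\mu=\hat\mu+\sigma\xi$, using convexity of $f$ and $\mathbb E\xi=0$:
$$f(\hat x)\le-\bar h(\hat\mu)-\hat\mu^{\mathrm T}\hat y-\sigma\,\mathbb E_\xi\,\xi^{\mathrm T}\big[y(\hat\mu+\sigma\xi)-y(\hat\mu)\big].$$
The first term is at most $q(\hat\mu)+N\rho$ by (4). The second equals $\hat\mu^{\mathrm T}p+M/\beta$ by (10). The third is at most $\sigma^2MN/\rho=N\rho$, because $y$ is $N/\rho$-Lipschitz. With (9),
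$$\mathbb E[f(\hat x)-q(\hat\mu)]\le2N\rho+\frac{5M}{2\beta}=\frac\eta2+\frac{15MR}{2\varepsilon}\le\eta.$$
The last assertion follows from $q(\hat\mu)\le f^*$. ∎

Fix $N,M,R,G$ and $\varepsilon$. Let $V^*(\eta)$ be the infimum of all $V$ with the following property: for every choice of public data satisfying Assumption 1, some $\varepsilon$-private mechanism has excess cost at most $\eta$ and violation at most $V$ for all $D$.

*Theorem 10:* If $N\ge2$ and $0<\eta\le NMR/(1024\varepsilon)$, then
$$2^{-17}NG\min\Big\{1,\frac{MR}{\varepsilon\eta}\Big\}\le V^*(\eta)\le24\,NG\min\Big\{1,\frac{MR}{\varepsilon\eta}\Big\}.$$
The lower bound already holds for linear programs on cubes. If $\eta\ge NMR/\varepsilon$, then $V^*(\eta)=0$.

*Proof:* *Upper bound.* For $\eta\ge15MR/\varepsilon$, apply Theorem 9. Otherwise, broadcast nothing and let each agent minimize $f_i$. Then $f(\hat x)\le f^*$ and $\|g(\hat x)_+\|\le\|g(\hat x)-g(\bar x)\|\le NG$, which suffices.

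*Zero violation.* Define $\mathcal Z_i$ as before, without rescaling. On the compact convex set
$$\mathcal Y=\Big\{(y_1,\dots,y_N):y_i\in\operatorname{conv}g_i(\mathcal X_i),\ \sum_iy_i\le0\Big\},$$
put $\varphi(y)=\sum_i\min\{f_i(x):(x,y_i)\in\mathcal Z_i\}$. This function is closed and convex, its minimum is $f^*$, and $\operatorname{osc}(\varphi-\varphi')\le R\,d(D,D')$.

Broadcast $y\in\mathcal Y$ with density proportional to $e^{-\varepsilon\varphi/R}$ relative to the affine hull of $\mathcal Y$, or its only point if $\mathcal Y$ is a singleton. Each agent solves its own minimization in $\varphi$, so $g(\hat x)\le\sum_iy_i\le0$. Since $\dim\mathcal Y\le NM$, Lemma 2 gives privacy and excess cost at most $NMR/\varepsilon$.

*Lower bound.* As in the reduction of Huang and Zhu [7], we recover one group's secret from the resources used by the other agents.

Let $r=R/(2\sqrt M)$, $\mathcal X_i=[-r,r]^M$, and $g_i(x_i)=(G/R)x_i$. Consider an $\varepsilon$-private mechanism with excess cost at most $\eta$ and violation at most $V$ on all linear data. Set
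$$J=\max\Big\{2,\Big\lceil\frac{1024\,\varepsilon\eta}{MR}\Big\rceil\Big\}\le N,\qquad k=\Big\lfloor\frac NJ\Big\rfloor,\qquad\theta=\frac{MR}{128\,\varepsilon k}.$$
Form $J$ groups of $k$ agents, and draw independent uniform vectors $u_1,\dots,u_J\in\{\pm1\}^M$. Give each agent in group $j$ the objective
$$f_i(x_i)=-\frac\theta{Mr}(u_j+J\mathbf 1)^{\mathrm T}x_i.$$
For the remaining agents, use the same formula with $0$ in place of $u_j$.

Let $S_j$ be the sum of $\hat x_i/r$ over group $j$, and let $S$ be the sum over all agents. Define
$$A=\frac1M\sum_j\mathbb E\,u_j^{\mathrm T}S_j,\qquad B_\pm=\frac1M\mathbb E\|S_\pm\|_1.$$
Then $\mathbb Ef(\hat x)=-\theta(A+JB_+-JB_-)$. Since $g(\hat x)=GS/(2\sqrt M)$, we also have $B_+\le2V/G$.

Assign $r(u_j-u_{j+1})/2$ to each agent of group $j$, with cyclic indices, and assign $0$ to the remaining agents. This is feasible and has expected cost $-\theta kJ/2$. The cost guarantee therefore implies
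$$A+JB_+-JB_-\ge\frac{kJ}2-\frac\eta\theta\ge\frac{3kJ}8.\tag{11}$$

Next, put $W_j=\operatorname{clip}((S_j-S)/k)$. It depends only on the transcript and the objectives outside group $j$. Changing $u_j$ moves the data by at most $4k\theta/R=M/(32\varepsilon)$. Conditioning on the other vectors and applying Lemma 6 gives $\mathbb E\,u_j^{\mathrm T}W_j\le M/4$.

Since $S_j/k\in[-1,1]^M$, clipping gives $\|S_j-kW_j\|_1\le\|S\|_1$. Hence
$$A\le J\big(k/4+B_++B_-\big).\tag{12}$$
When (11) and (12) are combined, $B_-$ cancels and $B_+\ge k/16$. Thus
$$V\ge\frac{Gk}{32}\ge\frac{GN}{64J}.$$
Finally, $J\le2048\max\{1,\varepsilon\eta/(MR)\}$. ∎

*Remark 11:* Fix $M,R,G,\varepsilon$ and take $\eta=\sqrt N$. Theorem 10 shows that the minimax value of the larger of excess cost and violation is $\Theta(\sqrt N)$. In this case $J$ and $k$ both have order $\sqrt N$, so the cost vectors in the lower bound have norm $O(J/k)=O(1)$. The separation from non-metric privacy therefore holds even for uniformly bounded objectives.

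## VI. Numerical Comparison

We evaluate the bounds, without running a simulation, at the parameters used in [1]: $M=1$, $\varepsilon=\ln3$, $\alpha_1=1$, $c_2=2/5$, and $l\approx2.41$. The state sets are not specified there, so we leave $R$ free.

| $T$ | Bound (1) | Theorem 7 |
|---|---|---|
| $2\times10^3$ | $1.7\times10^3$ | $38R$ |
| $2\times10^6$ | $4.4\times10^5$ | $603R$ |

The ratio of the two bounds grows as $T^{c_2}$. By Proposition 1, the mechanism behind the first bound also lacks a general privacy guarantee.

## VII. Conclusion

For separable, strictly feasible convex programs and a cloud trusted with the objectives, we determined two worst-case costs of metric privacy up to absolute constants. The multiplier loss at a prescribed large time $T$ has order $MRT^{c_2}/(\alpha_1\varepsilon)$. For $N\ge2$ and $MR/\varepsilon\le\eta\le NMR/(1024\varepsilon)$, the product of the permitted excess cost $\eta$ and the least violation has order $NMRG/\varepsilon$. We leave open whether these rates can be attained by an efficient iteration in which the cloud observes only the agents' states.
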